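# The Impact of Feedback-Scheduled Sign Alternation, Rerouting, and Replay Attacks under Fast Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk assessment usually treats an attacker who can only flip, swap, or replay measurements as weaker than one who can inject arbitrary data. We determine the power of such an attacker when it uses feedback to decide when to act. The system is a linear Gaussian control loop sampled $N\to\infty$ times on a fixed interval. The attacker knows the model, reads all sensors, and keeps the total Kullback-Leibler divergence of the residuals below a fixed positive budget. To each strategy we assign a matrix $J$, the Fisher information of the statistics that it cannot change. For reversible strategies, which include sign alternation, rerouting, and replay of an independent recording, we prove that $J$ alone determines the asymptotically attainable laws of the state trajectory. Every such strategy is therefore equivalent to data injection with an extra secure sensor of information $J$. In particular, flipping the signs of zero-offset sensors is as powerful as controlling them completely. Altering slightly more than $\sqrt N$ samples suffices, whereas a sensor attack on $o(\sqrt N)$ samples is harmless. We also obtain convex programs for the worst-case mean impact of sensor attacks, and a necessary and sufficient condition for one reversible strategy to dominate another on every plant.

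## I. Introduction

A defender with a limited budget has to decide which vulnerabilities of a control system to remove first. The decision depends on what each vulnerability lets an attacker do [2]. Some allow arbitrary false data injection (FDI). Others only allow the attacker to reverse a polarity, exchange the addresses of two sensors [3], or resend a recording [4].

Milošević, Sandberg, and Johansson [1] placed these strategies in one framework. They measured stealthiness by the Kullback-Leibler (KL) divergence of the residual sequence and computed the impact by convex programming. In their model, the sign pattern or permutation stays fixed during the attack. Rerouting was detectable in their example, and so received zero impact. They left the analysis of feedback attacks open.

Feedback attacks have mainly been studied for attackers who can inject arbitrary values [5], [6]. When a smart sensor transmits its innovation, negating it is optimal within a class of linear attacks [7]. Event-triggered versions of such attacks are analyzed in [8]–[10]. These results concern estimation error and specific classes of attacks. To our knowledge, the worst-case impact over all causal schedules of flips, swaps, or replays of raw measurements has not been characterized. The obstacle is that the decisions are discrete, the residuals are not Gaussian, and the KL constraint accounts for every detector.

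We characterize this impact in the fast-sampling limit, for a fixed total KL budget and an attacker who knows the model and reads all sensors. There are four contributions.

1. Every reversible strategy is asymptotically equivalent to FDI on a system whose sensors are split into a secure part and a compromised part (Theorem 1). The equivalence covers the law of the whole trajectory and all nonlinear, randomized attacks. The split is given by a matrix $J$ computed from a single sample.
2. For sensor attacks, the worst-case mean impact is given by the convex programs of [1] with one extra quadratic term (Theorem 2).
3. One reversible strategy dominates another on all plants if and only if their matrices $J$ are ordered (Theorem 3).
4. The number of altered samples has a threshold at order $\sqrt N$ (Theorems 1 and 4).

Several ideas come from elsewhere. That about $\sqrt N$ adaptive interventions can bias $N$ random steps goes back to [11], and related square-root laws govern covert communication and control [12], [13]. The information retained by a coarsened observation is a classical subject [14]. Lemma 3 combines a variant of Lévy's noncanonical representation of Brownian motion [15] with Föllmer's drift [16]. The new step is a causal simulation of an arbitrary stealthy attack by a restricted one, within the same KL budget.

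Sections II and III give the model and the problem. Section IV contains the main results, Section V computes $J$ for the standard strategies, and Section VI gives an example. Section VII concludes.

*Notation.* We write $\gamma$ for the standard Gaussian law and its density, $|\cdot|$ for the Euclidean norm, and $\|x\|=\max_k|x(k)|$. Total variation distance is denoted by TV. Limits are taken as $N\to\infty$, and $c$ denotes constants independent of $N$ and of the attack. A sequence of laws is *contiguous* to another if events with vanishing probability under the second also have vanishing probability under the first. Discrete paths are *tight* if their linear interpolations are tight in $C[0,T]$.

## II. Model Setup

Fix $T>0$ and let $h=T/N$. For $k=0,\dots,N-1$, the plant is

$$
\begin{aligned}
x(k+1)&=x(k)+h\big(Ax(k)+B\tilde u(k)\big)+\sqrt h\,v(k),\\
y(k)&=\sqrt h\,UCx(k)+w(k),
\end{aligned}\tag{1}
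$$

where $v(k)\sim\mathcal N(0,\Sigma_v)$ and $w(k)\sim\gamma$ are independent white noises, independent of $x(0)$. This is the usual sampled model of a sensor with white noise, normalized to unit noise variance.

The matrix $U\in\mathbb R^{n\times m}$ satisfies $U^TU=I_m$. One can take $U=I$ for the physical system. Other choices let us compare sensor sets that carry the same information.

The Kalman filter and the controller are

$$
\begin{aligned}
\hat x(k+1)&=\hat x(k)+h\big(A\hat x(k)+Bu(k)\big)+\sqrt h\,K\big(U^T\tilde y(k)-\sqrt h\,C\hat x(k)\big),\\
u(k)&=-L\hat x(k)+u_r .
\end{aligned}\tag{2}
$$

Here $\tilde y$ is the received measurement, $u_r$ is a reference term, and $K=(I+hA)\Sigma_eC^T(I+hC\Sigma_eC^T)^{-1}$, where $\Sigma_e$ is the steady-state prediction error covariance. The residual is

$$\tilde r(k)=\Sigma_r^{-1/2}\big(\tilde y(k)-\sqrt h\,UC\hat x(k)\big),\qquad \Sigma_r=I+hUC\Sigma_eC^TU^T .$$

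Without attacks it is a standard Gaussian white sequence, denoted by $r$.

**Assumption 1.** The dimensions and $U$ are fixed. The quantities $A,B,C,L,\Sigma_v,\Sigma_e,\Sigma_e^{-1},u_r,\hat x(0)$ are deterministic and may depend on $N$, but are bounded. The initial state is $x(0)\sim\mathcal N(\hat x(0),\Sigma_e)$.

Let $y^\circ$ be a recording of the measurements from an independent attack-free run. The attacked signals are

$$\tilde y(k)=\Lambda_k\big(y(k),y^\circ(k)\big),\qquad \tilde u(k)=\Lambda_u(k)u(k)+a_u(k).\tag{3}$$

The actuator action $(\Lambda_u(k),a_u(k))$ belongs to a fixed bounded Borel set that contains $(I,0)$. This set is the same for all strategies being compared. If it equals $\{(I,0)\}$, we speak of *sensor attacks*.

A *strategy* $\mathcal S$ consists of $U$ and a countable set of Borel maps from which $\Lambda_k$ is chosen. The set contains $(y,y^\circ)\mapsto y$, and each $\Lambda(y,y^\circ)$ has a density when $(y,y^\circ)\sim\gamma\otimes\gamma$. We also admit *injection strategies*, in which $\tilde y(k)-y(k)$ can be any vector of a given subspace.

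## III. Problem Formulation

### A. Decision Variables

An $\mathcal S$-attack selects $\Lambda_k$ and the actuator action as measurable functions of $y_{0:k}$, $y^\circ_{0:k}$, and private randomness. We impose no other structure on it.

### B. Impact Metrics

The critical states are $z(k)=Q_zx(k)$, where $Q_z$ is fixed and has nonzero rows. Let $z^{(i)}$ be the entries of $z_{1:N}$. We consider

$$I_0=\max_i|\mathbb Ez^{(i)}|,\qquad I_1=\max_i\mathbb P(|z^{(i)}|\ge1),\qquad I_2=\mathbb E\max_i|z^{(i)}| .$$

The metrics $I_1$ and $I_2$ are those of [1], where $I_0$ serves as a lower bound for $I_2$.

### C. Stealthiness Constraint

Let $Q$ and $P$ be the laws of $\tilde y_{0:N-1}$ with and without the attack. The residuals and the received measurements determine each other, so their divergences agree. Fix $\delta>0$. An attack is *stealthy* if

$$\mathcal D(\tilde r_{0:N-1}\|r_{0:N-1})=\mathcal D(Q\|P)\le\delta .\tag{4}$$

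This is the constraint of [1] with per-sample budget $\epsilon=\delta/N$.

### D. Problem Formulation

**Problem 1.** Characterize $I_j^*(\mathcal S)$, the supremum of $I_j$ over all stealthy $\mathcal S$-attacks, as $N\to\infty$.

## IV. Main Results

### A. Preliminaries

Let $(y,y^\circ)\sim\gamma\otimes\gamma$. Call $f$ *invariant* if $f(\Lambda(y,y^\circ))=f(y)$ almost surely for every map $\Lambda$ of the strategy. The invariant functions are those measurable with respect to the $\sigma$-field $\mathcal O$ of sets with invariant indicator. Define

$$\psi=U^Ty,\qquad \psi_s=\mathbb E\{\psi\mid\mathcal O\},\qquad \psi_c=\psi-\psi_s,\qquad J(\mathcal S)=\mathbb E\{\psi_s\psi_s^T\}.\tag{5}$$

The functions $\psi_s$ and $\psi_c$ are centered and uncorrelated, with covariances $J$ and $I-J$. The matrix $J$ is the Fisher information at $\theta=0$ that $\mathcal O$ retains about $\theta$ in the model $\mathcal N(U\theta,I)$.

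A strategy is *reversible* if every $f\in L^2(\gamma)$ with $f(\Lambda(y,y^\circ))\ge f(y)$ almost surely, for all $\Lambda$, is invariant.

For an injection strategy, $\psi_s=U^T\Pi y$ and $J=U^T\Pi U$, where $\Pi$ projects onto the orthogonal complement of the injection subspace. Injections from a countable dense subgroup form a reversible strategy with the same $\psi_s$. We therefore count injection strategies as reversible, and use this subgroup when constructing attacks.

For $0\preceq J\preceq I$, the *split strategy* $\mathcal F_J$ has two groups of sensors,

$$y^s=\sqrt h\,J^{1/2}Cx+w^s,\qquad y^c=\sqrt h\,(I-J)^{1/2}Cx+w^c .$$

The first group is secure, and the second is subject to arbitrary injection. Thus $J(\mathcal F_J)=J$.

We need four lemmas, which are proved in the Appendix. Put

$$Y(k)=\sqrt h\sum_{l<k}\psi(y(l)),\qquad \tilde Y(k)=\sqrt h\sum_{l<k}\psi(\tilde y(l)),$$

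and $\Xi=1+|x(0)|+\max_k|\sqrt h\sum_{l<k}v(l)|$.

Under the *reference law* $R$, the samples $y(k)$ are i.i.d. with law $\gamma$, independent of $x(0)$, $v$, $y^\circ$, and the private randomness. All equations other than the measurement equation are unchanged. Let

$$Z=\exp\sum_{k<N}\Big((Cx(k))^T\big(Y(k+1)-Y(k)\big)-\tfrac h2|Cx(k)|^2\Big).\tag{6}$$

**Lemma 1.** The true law of the attacked loop is $Z\cdot R$, and

$$\max_{l\le k}\big(|x(l)|+|\hat x(l)|\big)\le c\big(\Xi+\max_{l\le k}|\tilde Y(l)|\big).\tag{7}$$

Under stealthy attacks, $\mathbb E\|\tilde Y\|^2$ and $\mathbb E\|x\|^2$ are bounded, $Z$ is bounded in probability, and the laws of $y_{0:N-1}$ and $\tilde y_{0:N-1}$ are contiguous to $\gamma^N$.

The next lemma compares two copies of the loop, possibly with different $U$, that share $x(0)$ and $v$. Signals of the second copy are primed. Its actuator actions are those of the first copy, delayed by $o(N)$ steps.

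**Lemma 2.** Let $\bar R$ and $R$ be joint laws of the two copies with $\mathrm{TV}(\bar R,R)\to0$. Suppose that:

- under $\bar R$, the pair $(x(0),v)$ has its given law and is independent of $(y,y')$;
- $\bar Q=Z\cdot\bar R$ and $Z'\cdot R$ are probability laws;
- under $\bar Q$, $Z$ is bounded in probability, $Y$ and $\tilde Y$ are tight, and $\|Y-Y'\|+\|\tilde Y-\tilde Y'\|\to0$ in probability.

Then $\|x-x'\|\to0$ in $\bar Q$-probability, and $\mathrm{TV}(\bar Q,Z'\cdot R)\to0$.

Fix any $\omega_N\to\infty$, and let $\pi_N=\min\{\omega_NN^{-1/2},N^{-1/3}\}$. An attack is *sparse* if each step has the following properties, given the attacker's past:

- an independent coin with success probability $\pi_N$ is tossed, and on failure $\tilde y(k)=y(k)$ and $y^\circ(k)$ is never read;
- a sample is altered only if $|y(k)|,|y^\circ(k)|,|\tilde y(k)|\le\ln N$;
- for inputs with law $\gamma\otimes\gamma$, the subprobability law of the altered outputs is at most $\pi_N\gamma$.

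Divide time into $q$ blocks of $d=\lfloor N/q\rfloor$ samples. For a block, let $S^s$ and $S^c$ be the sums of $\sqrt h\,\psi_s$ and $\sqrt h\,\psi_c$. For fixed $q$, under $\gamma^d$, they converge in law to independent Gaussian vectors on the ranges of $J$ and $I-J$.

Partition each range into finitely many *cells*: cubes of diameter at most $q^{-2}$, and one outer cell of limiting probability at most $q^{-2}$. A zero-dimensional range is a single cube. Let $\nu_s$ and $\nu_c$ be the limiting laws of the cells. In the limit, every cell has positive probability and a null boundary.

**Lemma 3.** Consider a reversible strategy, and fix $q$ and a cell $\chi$ of the range of $I-J$. There are sparse rules for one block with the following property. If the pairs $(y(k),y^\circ(k))$ are i.i.d. with law $\gamma\otimes\gamma$, then the joint law of the output block and the cell of the input sum $S^c$ is within $o(1)$ in TV of

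$$\gamma^d(\,\cdot\mid S^c\in\chi)\otimes\nu_c .$$

Thus, the attacker can steer the output sum into a chosen cell while hiding the cell of the input sum. This approximation alone does not give (4), because KL divergence is not continuous in TV. The last lemma closes that gap.

**Lemma 4.** Consider sparse attacks such that, for every fixed $\Theta$,

$$\sup_{|\varphi|\le\Theta}\big(\mathbb E_Q\varphi-\ln\mathbb E_Pe^{\varphi}\big)\le\delta+o(1).\tag{8}$$

Suppose that $\|\tilde Y\|$ can be coupled with variables $X_N\ge0$ of bounded second moment so that $\|\tilde Y\|-X_N\to0$ in probability. Then there are stealthy sparse attacks that coincide with the given ones with probability tending to one.

### B. Equivalence with Data Injection

**Theorem 1.** Let Assumption 1 hold, fix $\delta>0$, and let $\omega_N\to\infty$. Let $\mathcal S$ be any strategy, and let $\mathcal S'$ be a reversible strategy with $J(\mathcal S')=J(\mathcal S)$.

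For every sequence of stealthy $\mathcal S$-attacks, there is a sequence of stealthy $\mathcal S'$-attacks that alter at most $\omega_N\sqrt N$ measurement samples in expectation, and whose trajectories $x'$ can be coupled with $x$ so that

$$\mathbb E\|x-x'\|\to0 .$$

Consequently, every reversible strategy $\mathcal S$ satisfies

$$I_j^*(\mathcal S)-I_j^*(\mathcal F_{J(\mathcal S)})\to0,\qquad j=0,1,2.\tag{9}$$

*Proof.* We call the $\mathcal S$-attack *virtual* and the $\mathcal S'$-attack *real*. Real signals are primed.

*Step 1: Construction.* Fix $q$ and draw $\chi_0\sim\nu_c$. In block $j=1,\dots,q$, the real attacker proceeds as follows.

1. It applies the rule of Lemma 3 with target $\chi_{j-1}$.
2. At the end of the block, it records the cells $\alpha_j$ and $\kappa_j$ of the real input sums $S^s$ and $S^c$.
3. It draws a virtual input block from $\gamma^d$, conditioned on having the same two cells, and feeds it to the virtual attack. The virtual recording is simulated privately.
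4. It sets $\chi_j$ to be the cell of the sum $S^c$ of the virtual output block.

The virtual actuator actions are applied with a delay of $d$ steps, and the actuators are left alone in the first block. The fewer than $q$ samples after the last block are not altered, and their virtual counterparts are drawn independently. This attack is causal and sparse. By invariance, $\alpha_j$ is also the cell of $S^s$ for both output blocks.

*Step 2: The real output is nearly a randomized function of the virtual output.* Define a kernel $\Gamma$ from $\tilde y$ to $\tilde y'$ as follows. It reads the cells $(\alpha_j,\chi_j)$ from $\tilde y$ and draws $\chi_0\sim\nu_c$. It then draws the blocks of $\tilde y'$ independently from

$$\gamma^d(\,\cdot\mid S^s\in\alpha_j,\ S^c\in\chi_{j-1}),$$

and the remaining samples from $\gamma$. The two sums of a block are asymptotically independent, so

$$\mathrm{TV}(\gamma^N\Gamma,\gamma^N)\to0.\tag{10}$$

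Let $R$ be the reference law of the real loop, including the internal variables of the attacker. We claim that $R$ is within $o(1)$ in TV of a law $\bar R$ with two properties. The virtual loop has its reference law, and, given that loop, $\tilde y'$ has law $\Gamma(\cdot\mid\tilde y)$.

First, consider the recorded samples that the real attacker reads. Given the coins, the chain rule and convexity bound their divergence from i.i.d. $\gamma$ by $\frac h2\sum_{k\text{ read}}\mathbb E|Cx^\circ(k)|^2$, where $x^\circ$ is the state of the recorded run. This has mean $O(\pi_N)$. By Pinsker's inequality, we may treat these samples as i.i.d. $\gamma$.

Now condition on the first $j-1$ blocks. By Lemma 3, the real output block and $\kappa_j$ have law $\gamma^d(\cdot\mid S^c\in\chi_{j-1})\otimes\nu_c$, up to $o(1)$. Under this law, $(\alpha_j,\kappa_j)$ has law $\nu_s\otimes\nu_c$ up to $o(1)$. Hence the virtual input block has law $\gamma^d$ up to $o(1)$. Given that block, the real output block has the law prescribed by $\Gamma$.

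Adding the $q$ errors proves the claim for these variables. We extend $\bar R$ to the other variables by their conditional law under $R$, keeping $(x(0),v)$ independent of all samples and attacker variables.

None of these error bounds depends on the virtual attack. We can therefore let $q\to\infty$ so slowly that they still vanish, the attack remains sparse, and, for i.i.d. samples, the probability that any outer cell occurs tends to zero.

*Step 3: Passage to the true laws.* Let $\bar Q=Z\cdot\bar R$. Under $\bar Q$, the virtual loop has its true law and $(\tilde y,\tilde y')\sim Q\otimes\Gamma$. By Lemma 1, $Z$ is bounded in probability, so $\bar Q$ is contiguous to $\bar R$.

Under $R$, the paths $Y$ and $Y'$ differ by at most $2/q$ at the block ends, unless an outer cell occurs. Both paths are tight, and the block duration tends to zero. Hence $\|Y-Y'\|\to0$ in probability under $R$, and therefore under $\bar R$ and $\bar Q$.

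Under $\gamma^N\otimes\Gamma$, the partial sums of $\sqrt h\,\psi_s$ for $\tilde y'$ follow those for $\tilde y$ in the same way. The partial sums of $\sqrt h\,\psi_c$ do so with a delay of one block, apart from the contribution of the first block. All four paths are tight by Donsker's theorem and (10). Hence $\|\tilde Y-\tilde Y'\|\to0$ in probability. This convergence and tightness also hold under $Q\otimes\Gamma$, since $Q$ is contiguous to $\gamma^N$.

Lemma 2 now shows that $\bar Q$ is within $o(1)$ in TV of the true law of the real loop. In particular,

$$\mathrm{TV}(Q',Q\Gamma)\to0,\tag{11}$$

and the two true loops can be coupled so that $\|x-x'\|$ and $\|\tilde Y-\tilde Y'\|$ vanish in probability.

We apply Lemma 2 once more, to two attack-free loops. Take $y\sim\gamma^N$ and $y'\sim\Gamma(\cdot\mid y)$ under $\bar R$. Obtain $R$ by changing the marginal of $y'$ to $\gamma^N$, which costs $o(1)$ by (10). The preceding path estimates verify the hypotheses, and we get

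$$\mathrm{TV}(P',P\Gamma)\to0.\tag{12}$$

*Step 4: Stealthiness.* By data processing, $\mathcal D(Q\Gamma\|P\Gamma)\le\delta$. The entropy inequality

$$\mathbb E_Q\varphi\le\mathcal D(Q\|P)+\ln\mathbb E_Pe^\varphi,\tag{13}$$

applied to $Q\Gamma$ and $P\Gamma$ and combined with (11) and (12), gives (8) for the real attack. Lemma 4, with $X_N=\|\tilde Y\|$, yields stealthy sparse attacks for which $\|x-x'\|\to0$ in probability. The second moment bound of Lemma 1 then gives $\mathbb E\|x-x'\|\to0$. The expected number of altered samples is at most $N\pi_N\le\omega_N\sqrt N$.

*Step 5: The metrics.* The differences in $I_0$ and $I_2$ are at most $c\,\mathbb E\|x-x'\|$.

For $I_1$, condition on $y_{0:k-1}$, the recording, and the private randomness. The past plant inputs are then known, so $x(k)$ is conditionally Gaussian with covariance $\Sigma_e$. Every $z^{(i)}$ therefore has a density bounded by $c$. For any $\varepsilon>0$, the difference in $I_1$ is at most $c\varepsilon+\mathbb P(\|z-z'\|>\varepsilon)$.

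Applying this to nearly optimal attacks gives $I_j^*(\mathcal S)\le I_j^*(\mathcal S')+o(1)$. Using this inequality in both directions proves (9). $\square$

### C. Calculating the Impact

Let $T_Z$ and $T_R$ be the matrices that, as in [1], map an injection sequence on all sensors of the system with $U=I$ to the resulting changes of $z_{1:N}$ and $\tilde r_{0:N-1}$. Put $G=I_N\otimes(I-J)^{1/2}$ and $H=I_N\otimes J^{1/2}$. Let $\mu_i$ be the value of the convex problem

$$\underset{a}{\text{maximize}}\ \ T_Z(i,:)Ga\qquad\text{subject to}\ \ |T_RGa|^2+|Ha|^2\le2\delta.\tag{14}$$

Let $\bar z_i$ and $\sigma_i^2$ be the attack-free mean and variance of $z^{(i)}$. Define

$$I_0'=\max_i(|\bar z_i|+\mu_i),\qquad I_1'=\max_i\mathbb P\big(|\mathcal N(|\bar z_i|+\mu_i,\sigma_i^2)|\ge1\big).$$

**Theorem 2.** Under Assumption 1, consider sensor attacks with a reversible strategy $\mathcal S$, and let $J=J(\mathcal S)$. For every fixed $\delta>0$,

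$$I_0^*(\mathcal S)=I_0'+o(1),\qquad I_1^*(\mathcal S)\ge I_1'-o(1),$$

$$I_0'-o(1)\le I_2^*(\mathcal S)\le I_0'+c_0+o(1),$$

where $c_0$ does not depend on $N$ or $\delta$.

*Proof.* By Theorem 1, it suffices to treat $\mathcal F_J$. Let $a$ be the injection into $y^c$. Apply the orthogonal change of coordinates

$$(y^s,y^c)\mapsto\big(J^{1/2}y^s+(I-J)^{1/2}y^c,\ \ J^{1/2}y^c-(I-J)^{1/2}y^s\big).$$

The first component is the measurement of the system with $U=I$, with injection $Ga$. The second is pure noise plus $Ha$.

Stack $T_RG$ and $H$ into a matrix $T_J$. It is injective, because $T_R$ is block triangular with invertible diagonal blocks. Let $z^0$ and $r$ be the attack-free signals for the same noise. Every feedback attack satisfies $z=z^0+T_ZGa$ and $\tilde r=r+T_Ja$. With $T_B=T_ZGT_J^\dagger$, we obtain

$$z=z^0+T_B(\tilde r-r),\qquad \mu_i=\sqrt{2\delta}\,|T_B(i,:)| .$$

Inequality (13) and Gaussian concentration give $\mathbb Ef(\tilde r)\le\mathbb Ef(r)+\sqrt{2\delta}\,\mathrm{Lip}(f)$ for every Lipschitz $f$. Taking $f$ linear gives $I_0\le I_0'$. The deterministic solutions of (14), with suitable signs, are stealthy and attain $I_0'$ and $I_1'$. Also, $I_2\ge I_0$.

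Taking $f=\|T_B\,\cdot\,\|_\infty$ gives

$$I_2\le\max_i\mu_i+\mathbb E\|z^0\|_\infty+2\,\mathbb E\|T_Br\|_\infty .$$

The second term is bounded. For the third, a residual change of unit norm changes $\hat x$ and $u$ by at most $c$, by (2) and the Cauchy-Schwarz inequality. It therefore changes each increment of $x$ by at most $ch$. Thus, the rows of $T_B$ for one critical state at consecutive times differ by at most $ch$ in norm, starting from zero at time $0$. Summing the increments gives $\mathbb E\|T_Br\|_\infty\le c$. Neither bound involves $\delta$. $\square$

### D. Ranking of Vulnerabilities

**Theorem 3.** Let $\mathcal S_1$ and $\mathcal S_2$ be reversible strategies with $m\times m$ matrices $J_1$ and $J_2$. The following are equivalent.

1. $J_1\preceq J_2$.
2. For every system satisfying Assumption 1, every $\delta>0$, and $j=0,1,2$, we have $I_j^*(\mathcal S_2)\le I_j^*(\mathcal S_1)+o(1)$.

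*Proof.* Suppose $J_1\preceq J_2$. Stack $J_1^{1/2}$, $(J_2-J_1)^{1/2}$, and $(I-J_2)^{1/2}$ into $U$. Injection into the last group of sensors has matrix $J_2$. Injection into the last two groups has matrix $J_1$, and includes every attack of the first kind. Theorem 1 gives statement 2.

Otherwise, there is a unit vector $e$ with $\vartheta_1=e^TJ_1e>\vartheta_2=e^TJ_2e$. Take sensor attacks on the scalar plant of Section VI, with $C=e$. Absorbing $e$ into $U$ replaces $J_i$ by $\vartheta_i$. In the variable $a'=\sqrt{1-\vartheta_i}\,a$, the constraint in (14) is

$$|T_Ra'|^2+\frac{\vartheta_i}{1-\vartheta_i}|a'|^2\le2\delta,$$

with $a'=0$ if $\vartheta_i=1$.

The norm of $T_R$ is bounded, since its diagonal is bounded and its other entries are $O(h)$. Hence the feasible set for $\vartheta_1$ lies in a fixed multiple, smaller than one, of the feasible set for $\vartheta_2$. The value for $\vartheta_2<1$ is at least a fixed fraction of the value for $J=0$, which has a positive limit by (16) below. Since $\bar z=0$, Theorem 2 gives $\liminf\big(I_0^*(\mathcal S_2)-I_0^*(\mathcal S_1)\big)>0$. $\square$

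### E. The Number of Altered Samples

The order $\sqrt N$ in Theorem 1 cannot be reduced.

**Theorem 4.** Under Assumption 1, consider stealthy sensor attacks, with any strategy and fixed $\delta$, that alter $n_a$ samples. If $n_a/\sqrt N\to0$ in probability, then $\mathbb E\|x-x^0\|\to0$, where $x^0$ is the attack-free trajectory for the same noise.

*Proof.* Choose $M\to\infty$ so slowly that $Mn_a/\sqrt N\to0$ in probability. Split $\psi$ into $\psi1_{\{|\psi|\le M\}}$ and a remainder. The first part contributes at most $2M\sqrt h\,n_a$ to $\|Y-\tilde Y\|$.

Under $\gamma$, the remainder is centered and has vanishing variance. By Kolmogorov's inequality, its scaled partial sums vanish uniformly in $\gamma^N$-probability. By contiguity, they do so along both $y$ and $\tilde y$. Hence $\|Y-\tilde Y\|\to0$ in probability.

Gronwall's inequality gives $\|x-x^0\|\le c\|Y-\tilde Y\|$, and Lemma 1 gives convergence in mean. $\square$

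## V. Attack Strategies Compatible with Theorem 1

Let $U=I$. Suppose that, up to a common scale, the transmitted value is $s=b+\Sigma_w^{1/2}y$, where $b$ is a fixed offset and $\Sigma_w\succ0$ is fixed and diagonal. Let $\bar{\mathcal Y}$ be the set of attacked sensors.

### A. Sign Alternation and Rerouting Attacks

These attacks replace $s$ by $\Lambda s$, with $\Lambda$ in a finite group of matrices. Such a strategy is reversible, because the inequalities for $\Lambda$ and $\Lambda^{-1}$ together force equality. Its invariants are the functions of the orbit of $s$. Since $|\det\Lambda|=1$,

$$\psi_s=\Sigma_w^{-1/2}\left(\frac{\sum_\Lambda p(\Lambda s)\,\Lambda s}{\sum_\Lambda p(\Lambda s)}-b\right),\tag{15}$$

where $p$ is the density of $\mathcal N(b,\Sigma_w)$. Three cases follow directly.

- **Sign alternation with zero offset.** Here $J$ is the projection onto the sensors outside $\bar{\mathcal Y}$, even if all attacked signs must be flipped together. The strategy is equivalent to arbitrary FDI on $\bar{\mathcal Y}$.
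- **Sign alternation with an offset.** For one sensor with $\Sigma_w=1$, we get $\psi_s=s\tanh(bs)-b$ and $J=1-\mathbb E\{s^2\operatorname{sech}^2(bs)\}$. Thus $J<1$ for every $b$, and $J\to1$ as $|b|\to\infty$. This quantifies the protection given by a publicly known offset.
- **Rerouting.** Suppose the attacker can permute $g$ sensors with equal offsets and noise levels. Then $J=\frac1g\mathbf 1\mathbf 1^T$ on these sensors. The strategy is equivalent to injecting arbitrary signals that sum to zero. For unequal sensors, (5) and (15) give $J$ as a Gaussian integral.

### B. Replay Attacks

At each step, the attacker sends either the live or the recorded values of the sensors in $\bar{\mathcal Y}$. Under $\gamma\otimes\gamma$, both choices have the same law. An almost sure inequality between the two values of $f$ must then be an equality, so the strategy is reversible.

The invariants are the functions that do not depend on the sensors in $\bar{\mathcal Y}$. Switched replay is therefore equivalent to arbitrary FDI on $\bar{\mathcal Y}$, whatever the offsets are.

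### C. Denial of Service Attacks

In [1], a blocked measurement is replaced by zero. Doing this with positive probability makes the divergence in (4) infinite, so no stealthy schedule uses it. Denial of service on actuators is allowed in (3), on both sides of the equivalence.

## VI. Numerical Example

Consider an integrator with $A=0$, $B=C=L=\Sigma_v=1$, and $\hat x(0)=u_r=0$. Then $\Sigma_e\to1$ and $K\to1$. All values below are limits as $N\to\infty$.

A residual mean $\sqrt h\,m(t)$ produces the mean dynamics $\dot{\hat x}=-\hat x+m$ and $\dot x=-\hat x$. For $J=0$, the constraint in (14) becomes $\int_0^Tm^2\,dt\le2\delta$. The largest mean displacement of $x$ is therefore

$$\Big(2\delta\int_0^T(1-e^{-t})^2\,dt\Big)^{1/2}.\tag{16}$$

Take $T=20$, $\delta=3$, and $z=x/7$. The attack-free variance of $x(T)$ is about $1.5$, and (16) is about $10.54$.

A constant sign flip gives the closed loop the unstable eigenvalue $\sqrt2-1$. The variance of $\hat x(T)$ then exceeds $10^6$, compared with about $0.5$ without the attack. By data processing, this violates (4), so the convention of [1] assigns the attack zero impact.

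We also consider two such loops whose sensors can be swapped. A swap flips the sign of their difference. A constant swap is thus infeasible, whereas scheduled swaps can displace either state by $10.54/\sqrt2\approx7.45$. With zero offsets, Theorem 2 gives the following comparison.

| Attack | $I_1$ |
|---|---|
| None | about $10^{-8}$ |
| Constant sign flip or swap | not stealthy |
| Sign alternation with feedback | at least $0.99$ |
| Rerouting with feedback, two loops | at least $0.64$ |

The last two bounds can be reached while altering a vanishing fraction of the samples.

## VII. Conclusion and Future Work

Under fast sampling and a fixed KL budget, the power of a reversible strategy in the hands of a fully informed attacker is determined by the Fisher information of its invariants. This reduces feedback-scheduled sign alternation, rerouting, and replay to data injection, and decides when one of them dominates another on every plant. An assessment based on constant attack patterns can assign zero impact to a vulnerability that is as serious as complete loss of the sensor.

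Our proof gives no convergence rate, so finite-sample bounds remain to be found. It would also be useful to treat attackers who read only some of the sensors, and irreversible strategies such as selective packet dropping on a lossy link.

## Appendix

### A. Proof of Lemma 1

The $k$-th factor of $Z$ is the density of $\mathcal N(\sqrt h\,UCx(k),I)$ with respect to $\gamma$, and $x(k)$ is determined before $y(k)$ is drawn. Hence $Z\cdot R$ is the true law. Inequality (7) follows by applying Gronwall's inequality to (2) and then to (1).

Without attacks, the same argument gives $\|\tilde Y\|\le c(\Xi+\max_k|\sqrt h\sum_{l<k}w(l)|)$. The right side is uniformly sub-Gaussian, so $\mathbb E_P\exp(\|\tilde Y\|^2/c)\le c$. For stealthy attacks, (13) and (7) now give the second moment bounds.

Under the true law, $\mathbb E\ln Z=\frac h2\sum_k\mathbb E|Cx(k)|^2\le c$ and $\mathbb E(\ln Z)_-\le1$. Thus $Z$ is bounded in probability, and the true law is contiguous to $R$. This proves the claim for $y$. In the attack-free case, it shows that $P$ is contiguous to $\gamma^N$. Finally, $\mathcal D(Q\|P)\le\delta$ makes $Q$ contiguous to $P$. $\square$

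### B. Proof of Lemma 2

Convergence and boundedness below are in $\bar Q$-probability. By (2), $u$ is tight and $\|u-u'\|\to0$. Let $d=o(N)$ be the delay. Shifting the summation index gives

$$\max_k\Big|h\sum_{l<k}\big(\tilde u(l)-\tilde u'(l)\big)\Big|\le c\max_l|u(l)-u'(l+d)|+chd\,(1+\|u\|+\|u'\|)\to0 .$$

Hence $\zeta=x-x'$ satisfies $\|\zeta\|\to0$. The process noise cancels in $\zeta$, so $\sum_k|\zeta(k+1)-\zeta(k)|$ is bounded.

Put $D=Y-Y'$, and let $\Delta$ denote the forward difference. Then

$$\ln\frac Z{Z'}=\sum_k(Cx)^T\Delta D+\sum_k(C\zeta)^T\Delta Y'-\frac h2\sum_k\big(|Cx|^2-|Cx'|^2\big).$$

The last sum vanishes, because $\|\zeta\|\to0$ and $\|x\|$ is bounded.

By summation by parts and (1), the first sum equals $-\sqrt h\sum_k(Cv(k))^TD(k+1)$ plus a vanishing term. Under $\bar R$ and given $D$, this expression is centered Gaussian with variance at most $c\|D\|^2$. Choose $\varepsilon_N\to0$ with $\bar Q(\|D\|>\varepsilon_N)\to0$. On $\{\|D\|\le\varepsilon_N\}$, the expression vanishes in $\bar R$-probability. It therefore vanishes in $\bar Q$-probability, by contiguity.

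For the second sum, note that $Y'$ is tight. Given $\varepsilon>0$, with probability at least $1-\varepsilon$ it lies within $\varepsilon$ of a path with Lipschitz constant $c_\varepsilon$. Summation by parts then bounds the sum by

$$c\varepsilon\Big(\|\zeta\|+\sum_k|\Delta\zeta(k)|\Big)+c\,c_\varepsilon\|\zeta\| .$$

Letting $N\to\infty$ and then $\varepsilon\to0$, we conclude that $Z'/Z\to1$.

Finally, let $E_0=\{Z\le M,\ Z'\ge(1-\varepsilon)Z\}$. For every event $E$,

$$(Z'\cdot R)(E)\ge(1-\varepsilon)\big(\bar Q(E\cap E_0)-M\,\mathrm{TV}(\bar R,R)\big).$$

Taking $M$ large and $\varepsilon$ small proves the TV statement. $\square$

### C. Proof of Lemma 3

If $J=I$, no action is needed. Otherwise, rescale time and use coordinates on the range of $I-J$ so that the block has limiting duration one and $\psi_c$ has identity covariance. By Jensen's inequality, $\psi_s$ is sub-Gaussian, and hence so is $\psi_c$.

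*Step 1: The available changes of density.* Let $\varrho_\Lambda$ be the density of $\Lambda(y,y^\circ)$ with respect to $\gamma$. A *move* is a map $\Lambda$ together with a bounded rate $\lambda(y,y^\circ)\ge0$. We require that $|y|$, $|y^\circ|$, $|\Lambda(y,y^\circ)|$, and $\varrho_\Lambda(\Lambda(y,y^\circ))$ be bounded on $\{\lambda>0\}$. The identity

$$\mathbb E\{g(y)f(y)\}=\mathbb E\big\{\lambda(y,y^\circ)\big(f(\Lambda(y,y^\circ))-f(y)\big)\big\},\qquad f\in L^2(\gamma),$$

defines a bounded centered function $g$. Applying $\Lambda$ with probability $\sqrt h\,\lambda$ produces the output density $(1+\sqrt h\,g)\gamma$. Finite sums of such functions form a convex cone $\mathcal C$, and are implemented in the same way when $h$ is small.

Suppose $\mathbb E\{gf\}\ge0$ for all $g\in\mathcal C$. Varying $\lambda$ shows that $f(\Lambda(y,y^\circ))\ge f(y)$ almost surely for every $\Lambda$. By reversibility, $f$ is invariant, and so it is orthogonal to $\psi_c$. The separation theorem now shows that every $\pm\psi_c^{(i)}$ belongs to the $L^2$ closure of $\mathcal C$.

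*Step 2: A Brownian solution.* Let $Y$ be a standard Brownian motion on $[0,1]$, and let $\xi\sim\mathcal N(0,\varepsilon I)$ be independent of it. Define

$$W_t=Y_t-\int_0^t\frac{\xi+Y_s}{\varepsilon+s}\,ds .$$

For $t'\ge t$, the covariance of $W_t$ and $\xi+Y_{t'}$ is $tI-\int_0^tI\,ds=0$. Future increments of $W$ are linear functions of these variables $\xi+Y_{t'}$. Thus, the centered Gaussian process $W$ has independent increments and quadratic variation $tI$. It is a Brownian motion independent of $\xi+Y_1$.

Choose a smooth positive function $F$, constant outside a compact set, with $\mathbb EF(W_1)=1$ and $\mathbb E|F(W_1)-1_\chi(W_1)/\nu_c(\chi)|\le\varepsilon$. Put $F_t(a)=\mathbb EF(a+W_{1-t})$, and solve

$$d\tilde Y_t=\nabla\ln F_t(\tilde Y_t)\,dt+dW_t,\qquad\tilde Y_0=0 .$$

The drift is bounded and Lipschitz. By Itô's formula and Girsanov's theorem, $\tilde Y$ has density $F(\tilde Y_1)$ with respect to Wiener measure $\mathbb W$. It is a function of $W$, and hence independent of $\xi+Y_1$.

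As $\varepsilon\to0$, the cells of $Y_1$ and $\xi+Y_1$ agree with probability tending to one. Therefore, the law of $(\tilde Y,\text{cell of }Y_1)$ converges in TV to

$$\mathbb W(\,\cdot\mid\tilde Y_1\in\chi)\otimes\nu_c.\tag{17}$$

We can write $\tilde Y_t=Y_t+\int_0^t\beta_s\,ds$, where

$$\beta_t=\nabla\ln F_t(\tilde Y_t)-\frac\xi\varepsilon-\int_0^t\frac{dW_s}{\varepsilon+s}.$$

Substitute $W_t=\tilde Y_t-\int_0^t\nabla\ln F_s(\tilde Y_s)\,ds$ and integrate by parts. This expresses $\beta$ as a nonanticipating functional of $(\xi,\tilde Y)$ that is continuous in time and Lipschitz in $\xi$ and the path. For such a drift, Girsanov's theorem [17] gives $(\xi,\tilde Y)$ the density

$$\mathcal E(\beta)=\exp\Big(\int_0^1\beta^Td\tilde Y-\frac12\int_0^1|\beta|^2dt\Big)$$

with respect to $\mathrm{Law}(\xi)\otimes\mathbb W$.

Now evaluate $\beta$ on the piecewise linear interpolation of $\tilde Y$ over a grid, hold it constant from each grid point to the next, and clip its coordinates. As the grid is refined and the clipping level grows, these drifts converge uniformly in time for each $(\xi,\tilde Y)$. Their exponentials converge in probability and have mean one, so they converge in $L^1$. Also, $Y_1$ gives no mass to cell boundaries.

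We can thus choose a bounded, piecewise constant $\beta$, depending continuously on $\xi$ and on past grid values, with the following property. Under $\mathcal E(\beta)$, the law of $(\tilde Y,\text{cell of }\tilde Y_1-\int_0^1\beta\,dt)$ is arbitrarily close to (17). Fix such a $\beta$.

*Step 3: Implementation.* Choose $g_{i,\pm}\in\mathcal C$ converging to $\pm\psi_c^{(i)}$ as $N\to\infty$. Let them converge so slowly that the total rates, density bounds, and support radii of their moves are at most $c_N$, where $c_N\le\ln N$ and $c_N\sqrt h/\pi_N\to0$.

The attacker draws $\xi$. At step $k$, it implements the density $(1+\sqrt h\,g_k)\gamma$, where

$$g_k=\sum_i\big((\beta^{(i)})_+\,g_{i,+}+(\beta^{(i)})_-\,g_{i,-}\big)$$

and $\beta$ is evaluated on the partial sums of $\sqrt h\,\psi_c(\tilde y)$. For large $N$ this rule is sparse: the attacker tosses the coin first and, on success, uses the move probabilities divided by $\pi_N$.

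The function $g_k$ depends only on $\xi$ and on earlier outputs. Hence $(\xi,\tilde y)$ has density $\prod_k(1+\sqrt h\,g_k(\tilde y(k)))$ with respect to $\mathrm{Law}(\xi)\otimes\gamma^d$.

Under the latter law, $\sqrt h\sum_k(g_k-\beta^T\psi_c)(\tilde y(k))$ is a martingale sum with vanishing variance. Also, $h\sum_kg_k(\tilde y(k))^2-\int_0^1|\beta|^2dt\to0$ in probability. A second-order expansion of the logarithm shows that the product minus $\mathcal E(\beta)$ vanishes in probability. Here $\mathcal E(\beta)$ is evaluated on the finitely many grid sums. It is uniformly integrable because $\psi_c$ is sub-Gaussian, and its mean tends to one. The convergence therefore holds in $L^1$.

Under the attack, $\sqrt h\,(\psi_c(\tilde y(k))-\psi_c(y(k)))$ has conditional mean $h(\beta+o(1))$ and conditional second moment at most $c\,c_Nh^{3/2}$. Writing $\tilde S^c$ for the output sum, we get

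$$S^c-\Big(\tilde S^c-\int_0^1\beta\,dt\Big)\to0\quad\text{in probability.}$$

Up to $o(1)$ in TV, the output block and the input cell $\kappa$ thus have the density

$$\mathbb E_\xi\Big\{\mathcal E(\beta)\,1_\kappa\Big(\tilde S^c-\int_0^1\beta\,dt\Big)\Big\}$$

with respect to $\gamma^d$ and counting measure. This is the same function of the grid sums as in the Brownian model. It is continuous almost everywhere, since cell boundaries are null in that model.

By the central limit theorem and uniform integrability, its $L^1$ distance from $1_\chi(\tilde S^c)\nu_c(\kappa)/\nu_c(\chi)$ converges to the corresponding Brownian distance. That distance can be made arbitrarily small, so a diagonal choice completes the proof. $\square$

### D. Proof of Lemma 4

*Step 1: A stopping rule.* Fix an integer $s\ge1$. Since $\sum_i4^i\,\mathbb P(X_N\ge2^i)\le c$, some $i\in(s,2s]$ satisfies $4^i\,\mathbb P(X_N\ge2^i)\le c/s$. Put $\rho=2^i+1$ and $\Theta=s16^s$. Then $\rho^2Q(\|\tilde Y\|\ge\rho)\le c/s+o(1)$.

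Let $M_k$ be the likelihood ratio $dQ/dP$ of the first $k$ outputs. Let $E$ be the event that $|\tilde Y(k)|\ge\rho$ or $M_k\ge e^\Theta$ for some $k\le N$. Let $\tau$ be the first such $k$, with $\tau=N$ outside $E$. The attacker knows the outputs, and stops attacking both sensors and actuators at time $\tau$.

The event $\{\max_kM_k\ge e^\Theta\}$ has $P$-probability at most $e^{-\Theta}$. Applying (8) to $\Theta$ times its indicator bounds its $Q$-probability by $(\delta+\ln2+o(1))/\Theta$. Hence

$$\rho^2Q(E)\le c/s+o(1).\tag{18}$$

By the chain rule, the divergence of the stopped attack is $\mathbb E_Q\ln M_\tau$ plus the expected conditional divergences of the steps $k\ge\tau$.

*Step 2: After stopping.* Put $\theta=\sqrt h\,UCx(k)$ and $\hat\theta=\sqrt h\,UC\hat x(k)$. Under $P$, the next output has conditional density $p_k=\mathcal N(\hat\theta,\Sigma_r)$. For $k\ge\tau$, given the whole past including $x(k)$, its actual law is $\mathcal N(\theta,I)$.

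By convexity, such a step contributes at most $ch\,\mathbb E\{1_{\{k\ge\tau\}}|x(k)-\hat x(k)|^2\}+ch^2$. The estimation error follows its attack-free recursion after $\tau$. The total contribution is therefore at most

$$c\,\mathbb E\big\{1_E\big(1+|x(\tau)-\hat x(\tau)|^2\big)\big\}+O(h).$$

By sparsity, the last increment of $\tilde Y$ before stopping is at most $\sqrt h\,(\ln N+|y(\tau-1)|)$. This vanishes in $L^2$, because $|y(\tau-1)|\le c\sqrt h\,(\Xi+\rho)+\max_k|w(k)|$. By (7), (18), and the Cauchy-Schwarz inequality, the total contribution is at most

$$c\,\mathbb E\{1_E(\Xi^2+\rho^2)\}+o(1)\le c/\sqrt s+o(1).$$

*Step 3: Before stopping.* Let $\varphi$ be $\ln M_\tau$ clipped to $[-\Theta-1,\Theta+1]$. Then $\mathbb E_Pe^\varphi\le1+e^{-\Theta}$, so (8) gives $\mathbb E_Q\varphi\le\delta+e^{-\Theta}+o(1)$. Put $\ell_k=M_{k+1}/M_k$. Since $M_{\tau-1}<e^\Theta$,

$$\ln M_\tau\le\varphi+\sum_{k<\tau}(\ln\ell_k-1)_+ .\tag{19}$$

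Let $\tilde p_k$ be the density of the output given the whole past, including $x(k)$ and $x^\circ(k)$. Using $\ell(\ln\ell-1)_+\le(\ell-1)_+^4$ and Jensen's inequality, we bound the expectation of the $k$-th term in (19) by

$$\mathbb E\Big\{1_{\{k<\tau\}}\int(\tilde p_k/p_k-1)_+^4\,p_k\Big\}.$$

With $\theta^\circ=\sqrt h\,UCx^\circ(k)$, sparsity gives

$$\tilde p_k\le\mathcal N(\theta,I)+\pi_N\,e^{(|\theta|+|\theta^\circ|)\ln N}\,\gamma .$$

On $\{k<\tau\}$, (7) gives $|\theta|+|\hat\theta|+|\theta^\circ|\le c\sqrt h\,V$, where $V=\Xi+\rho+|x^\circ(k)|$. Also, $I\preceq\Sigma_r\preceq(1+ch)I$. Gaussian integration now bounds the inner integral by

$$c\,(h^2V^4+\pi_N^4)\exp\big(c\sqrt h\,V\ln N+chV^2\big).$$

For fixed $s$, the variable $V$ is sub-Gaussian uniformly in $k$ and $N$. The expectation is therefore $O(h^2+\pi_N^4)=o(1/N)$, and the sum in (19) has vanishing mean.

*Step 4: Restoring the budget.* The stopped attack has divergence at most $\delta+e^{-\Theta}+c/\sqrt s+o(1)$. By (18), it differs from the original attack with probability at most $c/s+o(1)$. Letting $s\to\infty$ slowly, we obtain attacks with divergence $\delta_N\le\delta+o(1)$ that coincide with the original ones with probability tending to one.

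Run the stopped attack with probability $\min\{1,\delta/\delta_N\}$, and do nothing otherwise. This probability tends to one because $\delta>0$. By convexity of the divergence, (4) holds. $\square$
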